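\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{Separable Nonnegative Matrix Factorization \\ under Arbitrary Low-Rank Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable nonnegative matrix factorization is known to be robust to perturbations of small norm. We prove that it is also robust to perturbations of small rank, however large their entries. Given the sum of a separable matrix of rank $r$ and an arbitrary matrix of rank $k$, a deterministic algorithm locates pure columns for all but $\mathcal{O}(k)$ of the $r$ endmembers. Its cost is polynomial in all dimensions, including $k$, which may be a constant fraction of $r$. With additional bounded noise, the selected columns are pure up to an error proportional to the noise level. The number of exceptions and the error are both optimal up to constant factors. In particular, when $k$ materials in a hyperspectral image have no pure pixel, all but $\mathcal{O}(k)$ of the other materials can still be recovered exactly in polynomial time. In contrast, volume maximization and the preconditioned successive projection algorithm can miss every pure pixel when $k=2$.
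\end{abstract}

\section{Introduction}

A hyperspectral camera records a spectrum for every pixel of a scene. With $m$ bands and $n$ pixels, these spectra form the columns of an $m$-by-$n$ matrix $M$. The linear mixing model postulates that $M=WH$. The $r$ columns of $W$, called endmembers, are the spectra of the materials in the scene, and the $j$th column of $H\ge0$ lists their proportions in pixel $j$. Computing such a nonnegative matrix factorization (NMF) is NP-hard~\cite{V09}. It becomes tractable when $M$ is \emph{separable}~\cite{DS03,AGKM}, that is, when every material fills at least one pixel on its own. In topic modeling, anchor words play the role of these pure pixels.

No data set is exactly separable, and the theory accounts for this by adding noise of small norm. However, many departures from the model are not small:
\begin{itemize}
\item some materials occur only in mixtures;
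\item some bands are corrupted;
\item an unknown background is added to all pixels with varying intensity;
\item some pixels are outliers.
\end{itemize}
What these effects share is low \emph{rank}. Indeed, $k$ materials without pure pixels, $k$ corrupted bands, $k$ background spectra or $k$ outliers each add a matrix of rank at most $k$ to a separable matrix. This leads to the model
\[
M' \;=\; WH+L+N ,
\]
where $WH$ is separable, $N$ has small columns, and nothing is known about $L$ except that $\rank(L)\le k$.

The matrix $L$ may change every entry of the data and may be much larger than $WH$. It can also turn every column into a vertex of the convex hull of the data, so that pure pixels are no longer characterized as vertices. We ask how many pure pixels can still be found, and at what cost.

\subsection{Previous Work}

Gillis and Vavasis~\cite{GV14} analyzed recursive algorithms that repeatedly select the column maximizing a strongly convex function and project it out. The Euclidean norm gives the successive projection algorithm (SPA)~\cite{MC01}. They proved robustness for $L=0$, and asked how the function should be adapted to the data. Related results fall into three groups.
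\begin{itemize}
\item \emph{Perturbations of small norm.} Robust methods based on linear programming appear in~\cite{AGKM,BRRT,GL14}. SPA can be preconditioned with a minimum-volume ellipsoid~\cite{GV15,Miz14} or with its own output~\cite{GM15}, and Barbarino and Gillis~\cite{BG24} showed that the resulting error bounds are tight. Bhattacharyya and Kannan~\cite{BK20} bound the spectral norm of the noise instead, and require many nearly pure columns per endmember. All these guarantees need the perturbation to be small in some norm.

\item \emph{Outliers.} In~\cite[Section 3]{GV14}, all endmembers are recovered in the presence of outlying columns, provided the outliers and endmembers together are linearly independent and each endmember is sufficiently abundant; see also~\cite{G19}. Here $L$ is supported on a few columns, so the matrix remains near-separable with a larger rank.

\item \emph{Factorizations without pure pixels.} NMF is identifiable when the columns of $H$ are sufficiently spread out~\cite{HSS14,Lin15}, but these results do not supply polynomial-time algorithms. Ge and Zou~\cite{GZ15} give a polynomial-time algorithm when suitable faces of the simplex are filled with data points and a general position condition holds. Gillis and Rajk\'o~\cite{GR23} identify individual endmembers using zero patterns of $W$. Without assumptions, exact NMF can be solved in time exponential in the square of the inner dimension~\cite{Moi13}.
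\end{itemize}
We know of no polynomial-time recovery guarantee for an arbitrary $L$ of growing rank, even when $L$ comes from materials without pure pixels and $N=0$.

\subsection{Contribution and Outline of the Paper}

We show that SPA withstands low-rank perturbations once it is run in a suitable Euclidean norm, and that this norm can be learned from the near ties that SPA encounters. The resulting algorithm has the following properties (Theorem~\ref{main}).
\begin{itemize}
\item Without noise, it returns at most $r$ columns, among them pure columns for all but $\mathcal{O}(k)$ endmembers. No algorithm can guarantee fewer than $k$ exceptions (Proposition~\ref{lower}).
\item Nothing is assumed about the norm of $L$, its sparsity, or its position relative to $W$ and $H$.
\item If the columns of $N$ have norm at most $\epsilon\le \frac{k}{800r}\sigma_r(W)$, the same holds with purity $1-40\epsilon/\sigma_r(W)$.
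\item It solves one convex problem and then runs SPA $\mathcal{O}(k\log(2k/\delta))$ times, where $\delta$ is the target accuracy.
\item It applies when a constant fraction of the materials have no pure pixel (Corollary~\ref{missing}).
\end{itemize}
The result is theoretical. The constant in $\mathcal{O}(k)$ has not been optimized and is very large (about $3\cdot10^7$), although it does not appear in the algorithm. We report no experiments. The algorithm also needs an upper bound on $\rank(L)$ and a lower bound on $\sigma_r(W)$.

Two ingredients come from earlier work. Our first step is the ellipsoidal preconditioning of~\cite{GV15,Miz14} with one added constraint. Rescaling space along normalized vectors, with progress measured by a determinant or a volume, is the idea behind~\cite{Tyl87,For02,DV08}, and Hardt and Moitra~\cite{HM13} used it to find a subspace containing many data points. In our problem no data point needs to be near the column space of $L$. The main work is to produce vectors near that space, and to control the effect of wrong ones.

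Section~\ref{secalg} presents and analyzes the algorithm. Section~\ref{secmiss} applies it to missing pure pixels. Section~\ref{secrel} shows that methods based on volume fail in this setting.

\medskip
\noindent\textbf{Notation.} The $j$th column of $X$ is $x_j$, and $X(:,J)$ is the submatrix with columns in $J$. The vector $e_i$ is the $i$th unit vector, and $\Delta^r=\{h\in\mathbb{R}^r_+ : \sum_i h(i)\le1\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $K(X)=\max_j\|x_j\|$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and their sum is $\|X\|_*$. Projectors are orthogonal, logarithms are natural, and running times count arithmetic operations.

\section{A Recursive Algorithm Robust to Low-Rank Perturbations}\label{secalg}

Algorithm~\ref{spa} is SPA with one extra line. After selecting a column, it looks for \emph{rivals}: columns that are almost tied with the selected one in the direction of selection, relative to their distance from it. It records the farthest rival. The selected column is its own rival, so this is well defined. Ties are broken arbitrarily.

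\begin{algorithm}[ht!]
\caption{SPA with rivals}\label{spa}
\begin{algorithmic}[1]
\REQUIRE A matrix $Y\in\mathbb{R}^{m\times n}$ and an integer $r$.
\STATE $R=Y$, $t=1$.
\WHILE{$R\neq0$ and $t\le r$}
\STATE $j_t=\argmax_j\|R(:,j)\|$, \ $\pi_t=\|R(:,j_t)\|$, \ $u_t=R(:,j_t)/\pi_t$.
\STATE Call $j$ a rival if $u_t^T(y_{j_t}-y_j)\le\frac1{40}\|y_{j_t}-y_j\|$. Let $j'_t$ be a rival maximizing $\|y_{j_t}-y_j\|$, and let $\rho_t$ be this maximum.
\STATE $R\leftarrow(I-u_tu_t^T)R$, \ $t\leftarrow t+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The vectors $u_t$ are orthonormal, the pivots $\pi_t$ are nonincreasing, and
\begin{equation}\label{pivot}
u_t^Ty_j\;\le\;u_t^Ty_{j_t}\;=\;\pi_t\qquad\text{for all }j .
\end{equation}

Algorithm~\ref{alg} first preconditions the data using the convex problem
\begin{equation}\label{sdp}
\max_{A\succ0}\ \log\det A\quad\text{such that}\quad {m'_j}^TAm'_j\le1\ \text{ for all } j,\qquad A\preceq\frac{4}{\sigma^2}I .
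\end{equation}
It then alternates between running Algorithm~\ref{spa} and changing the norm.

\begin{algorithm}[ht!]
\caption{Separable NMF under low-rank perturbations}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A matrix $M'\in\mathbb{R}^{m\times n}$, integers $r$ and $k$, and parameters $\sigma,\delta>0$.
\ENSURE A set $J$ of at most $r$ indices; see Theorem~\ref{main}.
\STATE Find a feasible $A$ for~\eqref{sdp} whose value is within $1/m$ of the optimum.
\STATE $X=A^{1/2}M'$, \ $\Gamma=0_{m\times m}$.
\FOR{$T=\lceil16k\log(10k/\delta)\rceil$ rounds}
\STATE $\Sigma=I+\Gamma$.
\IF{$\tr(\Sigma^{-1}\Gamma)>4k$}
\STATE $\Gamma\leftarrow\Gamma/2$.
\ELSE
\STATE Run Algorithm~\ref{spa} on $Y=\Sigma^{-1/2}X$. Let $\mathcal{C}=\{t:\rho_t>\delta\}$ be the set of \emph{contested} steps. If $\mathcal{C}$ is empty, leave the loop.
\STATE $\displaystyle\Gamma\leftarrow\Gamma+\frac1{|\mathcal{C}|}\sum_{t\in\mathcal{C}}\rho_t^{-2}\,(x_{j_t}-x_{j'_t})(x_{j_t}-x_{j'_t})^T$.
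\ENDIF
\ENDFOR
\STATE Return $J=\{j_1,j_2,\dots\}$ and $Y$ from a run with the fewest contested steps.
\end{algorithmic}
\end{algorithm}

The idea is the following. The perturbation lies in a subspace of dimension at most $k$, so most of the directions $u_t$ are nearly orthogonal to it. Such a direction can prefer a mixed column to a pure one only if their difference lies almost inside the subspace. The pure column is then a rival, and we will see that the difference with the \emph{farthest} rival also lies almost inside the subspace. Hence the mistakes of SPA reveal the directions that caused them, and line~9 shortens these directions. Some of the differences are misleading, and line~6 keeps their effect from accumulating.

We state the assumptions in Section~\ref{secass}, study the preconditioning in Section~\ref{secprec} and one run of Algorithm~\ref{spa} in Section~\ref{secrun}, and prove the main theorem in Section~\ref{secmain}.

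\subsection{Separability and Noise Assumptions}\label{secass}

\begin{assumption}\label{a1}
$M'=WH+L+N\in\mathbb{R}^{m\times n}$, where $W\in\mathbb{R}^{m\times r}$ has rank $r$, $H=[I_r,H']$ has its columns in $\Delta^r$, $\rank(L)\le k$ for an integer $1\le k<r$, and $K(N)\le\epsilon$.
\end{assumption}

The conditions on $W$ and $H$ are those of~\cite{GV14}. The pure columns are listed first only to simplify notation. We call $\omega_{ij}=1-H_{ij}$ the \emph{impurity} of column $j$ for endmember $i$. Note that $\|e_i-h_j\|_1\le2\omega_{ij}$. Since $L$ may alter the pure columns too, $W$ itself is not identifiable in general. The goal is to find the indices of columns with small impurity.

\begin{assumption}\label{a2}
The parameters satisfy $0<\sigma\le\sigma_r(W)$, $0<\delta\le1$, and
\[
\epsilon\le\frac{\sigma}{800}\min\left(\delta,\frac kr\right).
\]
\end{assumption}

Both assumptions are in force in Sections~\ref{secprec} to~\ref{secmain}. We put $\nu=4\epsilon/\sigma$, so that
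\begin{equation}\label{nu}
\nu\le\frac{\delta}{200}\le\frac1{200}\qquad\text{and}\qquad\nu r\le\frac{k}{200}.
\end{equation}

\subsection{Preconditioning}\label{secprec}

Every $B\in\mathbb{R}^{m\times r}$ has a \emph{polar factor}, that is, a matrix $Z$ with orthonormal columns and $\tr(Z^TB)=\|B\|_*$. It satisfies
\begin{equation}\label{polar}
\sum_{i=1}^r\left(\|z_i-b_i\|^2+1-\|b_i\|^2\right)=2\left(r-\|B\|_*\right).
\end{equation}
Thus, if $K(B)\le1$ and $\|B\|_*$ is close to $r$, the columns of $B$ are close to an orthonormal system. We show that this holds for the pure columns after preconditioning.

\begin{lemma}\label{lemprec}
Let $X$ be as in Algorithm~\ref{alg}, $F=X(:,1{:}r)$, and $\mathcal{V}=A^{1/2}\col(L)$. Then $K(X)\le1$, each vector $x_j-Fh_j$ is within distance $\nu$ of $\mathcal{V}$, and
\[
\|F\|_*\ge r-8k .
\]
\end{lemma}

\begin{proof}
The first claim is a constraint of~\eqref{sdp}. For the second, write
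\[
x_j-Fh_j=A^{1/2}\big(l_j-L(:,1{:}r)h_j\big)+A^{1/2}\big(n_j-N(:,1{:}r)h_j\big).
\]
The first term is in $\mathcal{V}$, and the second has norm at most $(2/\sigma)2\epsilon=\nu$. For the third claim, we first suppose that $A$ is the exact maximizer of~\eqref{sdp}.

\emph{Optimality conditions.} Problem~\eqref{sdp} is strictly feasible, so there are multipliers $c_j\ge0$ and $\Lambda\succeq0$ with
\[
A^{-1}=\sum_jc_jm'_j{m'_j}^T+\Lambda,\qquad c_j(1-\|x_j\|^2)=0,\qquad(4\sigma^{-2}I-A)\Lambda=0 .
\]
Let $S=\sum_jc_jx_jx_j^T=I-A^{1/2}\Lambda A^{1/2}$ and $d=\tr S=\sum_jc_j$. Then $0\preceq S\preceq I$. Let $\mathcal{K}$ be the kernel of $4\sigma^{-2}I-A$. The range of $\Lambda$ lies in $\mathcal{K}$, so $S$ is the identity on $\mathcal{K}^\perp$. Hence $\dim\mathcal{K}^\perp\le d$.

Let $Q_0$ be the projector onto $\mathcal{V}^\perp$ and $B_0=Q_0A^{1/2}W$. Then $\|Q_0x_j-B_0h_j\|\le\nu$ for all $j$, and in particular $K(B_0)\le1+\nu$. The vectors $h$ with $Wh\in\mathcal{K}\cap\mathcal{V}^\perp$ form a subspace of dimension at least $r-d-k$. On this subspace $\|B_0h\|=(2/\sigma)\|Wh\|\ge2\|h\|$. Therefore
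\begin{equation}\label{large}
\text{at least $r-d-k$ singular values of $B_0$ are at least $2$.}
\end{equation}

\emph{Singular values of $B_0$.} Let $B_0=\sum_{i=1}^rs_iv_i\tilde v_i^T$ be a singular value decomposition, and extend the $v_i$ to an orthonormal basis of $\mathbb{R}^m$. Define nonnegative numbers $\alpha_i,\eta_i$ for $i\le m$ and $\beta_i$ for $i\le r$ by
\[
\alpha_i^2=\sum_jc_j(v_i^TQ_0x_j)^2,\quad
\eta_i^2=\sum_jc_j\big(v_i^T(Q_0x_j-B_0h_j)\big)^2,\quad
\beta_i^2=\sum_jc_j(\tilde v_i^Th_j)^2 .
\]
Since $S\preceq I$ and $\|h_j\|\le1$, we have
\[
\alpha_i\le1,\qquad\sum_i\alpha_i^2=\tr(Q_0S)\ge d-k,\qquad\sum_i\eta_i^2\le\nu^2d,\qquad\sum_i\beta_i^2\le d .
\]
Moreover $\alpha_i=\eta_i$ for $i>r$, while $\alpha_i\le s_i\beta_i+\eta_i$ for $i\le r$ by the triangle inequality. Hence $\mu_i=\min(1,s_i\beta_i)$ satisfies $\mu_i\ge\alpha_i-\eta_i\ge\alpha_i^2-\eta_i$, and
\begin{equation}\label{mu}
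\sum_{i=1}^r\mu_i\;\ge\;d-k-\nu^2d-\nu\sqrt{rd}\;\ge\;d-k-\nu(r+d).
\end{equation}
We always have $s_i^2+\beta_i^2\ge2\mu_i$, and $s_i^2+\beta_i^2\ge2\mu_i+2$ when $s_i\ge2$. Summing and using~\eqref{large} and~\eqref{mu} gives
\[
(1+\nu)^2r+d\;\ge\;2\big(d-k-\nu(r+d)\big)+2(r-d-k).
\]
If $d\le r$, this yields $d\ge r-4k-7\nu r$. So $d\ge r-5k$ in all cases. Next, the arithmetic-geometric mean inequality gives $2s_i+\beta_i^2\ge3(s_i\beta_i)^{2/3}\ge3\mu_i$. Summing again,
\[
2\|B_0\|_*\;\ge\;(2-3\nu)d-3k-3\nu r\;\ge\;2r-13k-6\nu r .
\]
By~\eqref{nu}, it follows that $\|F\|_*\ge\|Q_0F\|_*\ge\|B_0\|_*-\nu r\ge r-7k$.

\emph{Approximate solutions.} Now let $A$ be as in line~1. Denote the exact maximizer by $\hat A$ and the corresponding pure columns by $\hat F$. Let $D=(\hat A^{-1/2}A\hat A^{-1/2})^{1/2}$ have eigenvalues $\lambda_i$. Optimality of $\hat A$ gives $\tr(\hat A^{-1}(A-\hat A))\le0$, that is, $\sum_i\lambda_i^2\le m$. Hence
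\[
\|D-I\|_F^2\le2\sum_i(1-\lambda_i)\le-2\sum_i\log\lambda_i\le\frac1m .
\]
The matrices $F$ and $D\hat F$ have the same Gram matrix, so
\[
\|F\|_*\ge\|\hat F\|_*-\|D-I\|_F\|\hat F\|_F\ge r-7k-\sqrt{r/m}\ge r-8k. \qedhere
\]
\end{proof}

These properties persist whenever Algorithm~\ref{spa} is called. Given $\Gamma\succeq0$, let $\Sigma=I+\Gamma$ and $Y=\Sigma^{-1/2}X$. Let $P$ be the projector onto $\Sigma^{-1/2}\mathcal{V}$, which has rank at most $k$, and put
\[
Q=I-P,\qquad B=QY(:,1{:}r),\qquad G=\Sigma^{-1/2}Q\Sigma^{-1/2}.
\]

\begin{lemma}\label{lemgam}
If $\tr(\Sigma^{-1}\Gamma)\le4k$, then
\begin{equation}\label{reg}
K(Y)\le1,\qquad\|Qy_j-Bh_j\|\le\nu\ \text{ for all } j,\qquad\|B\|_*\ge r-22k .
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from Lemma~\ref{lemprec}, because $\|\Sigma^{-1/2}\|\le1$ and $Q\Sigma^{-1/2}$ vanishes on $\mathcal{V}$. For the third, we have $0\preceq G\preceq I$ and
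\[
\tr(I-G)=\tr(\Sigma^{-1}\Gamma)+\tr(P\Sigma^{-1})\le5k .
\]
The matrix $D=I-G^{1/2}$ satisfies $0\preceq D\preceq I-G$, so $\|D\|_F^2\le\tr D\le5k$. Let $Z_0$ be a polar factor of $F$. By~\eqref{polar} and Lemma~\ref{lemprec}, $\|F-Z_0\|_F^2\le16k$. Since $B$ and $G^{1/2}F$ have the same Gram matrix,
\begin{align*}
\|B\|_*\ge\tr\big(Z_0^T(I-D)F\big)&=\|F\|_*-\tr(Z_0^TDZ_0)-\tr\big(Z_0^TD(F-Z_0)\big)\\
&\ge r-8k-5k-\sqrt{80}\,k\;\ge\;r-22k. \qedhere
\end{align*}
\end{proof}

\subsection{Analysis of One Run of Algorithm~\ref{spa}}\label{secrun}

Fix a run on a matrix $Y$ satisfying~\eqref{reg}. Let $Z$ be a polar factor of $B$, and define $g_i,p_t\ge0$ by
\[
g_i^2=\|z_i-b_i\|^2+1-\|b_i\|^2,\qquad p_t=\|Pu_t\| .
\]
By~\eqref{polar} and the orthonormality of the $u_t$,
\begin{equation}\label{sums}
\sum_t\|(B-Z)^Tu_t\|^2\le\|B-Z\|_F^2\le\sum_ig_i^2\le44k,\qquad\sum_tp_t^2\le k .
\end{equation}
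Since $Qy_i=b_i$ for $i\le r$ and $K(B)\le1$, we also have, for all $i\le r$ and all $j$,
\begin{equation}\label{qdist}
\|Py_i\|^2\le1-\|b_i\|^2\le g_i^2,\qquad\|Q(y_i-y_j)\|\le2\omega_{ij}+\nu .
\end{equation}
We say that step $t$ is \emph{clean} if
\[
\pi_t\ge0.97,\qquad p_t\le0.02,\qquad\|(B-Z)^Tu_t\|\le0.03 .
\]
This notion is used only in the analysis.

\subsubsection{Analysis of a Single Step}

\begin{lemma}\label{lemstep}
Distinct endmembers $i(t)\in\{1,\dots,r\}$ can be assigned to the clean steps $t$ so that, with $i=i(t)$,
\begin{equation}\label{key}
\tfrac12\,\omega_{ij}\;\le\;u_t^T(y_i-y_j)+p_t\|P(y_i-y_j)\|+\nu\qquad\text{for all }j .
\end{equation}
\end{lemma}

\begin{proof}
Let $a=B^Tu_t$. Then $\|a\|\le\|Z^Tu_t\|+0.03\le1.03$, and
\[
a^Th_{j_t}\ge u_t^TQy_{j_t}-\nu\ge\pi_t-p_t-\nu\ge0.94 .
\]
As $h_{j_t}\in\Delta^r$, some entry satisfies $a(i)\ge0.94$, and we set $i(t)=i$. Two clean steps cannot receive the same $i$, because $\sum_t(u_t^Tb_i)^2\le1<2\cdot0.94^2$.

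Every other entry of $a$ is at most $\sqrt{1.03^2-0.94^2}<0.44\le a(i)-\frac12$. The entries of $h_j$ other than the $i$th sum to at most $\omega_{ij}$, so $a^T(e_i-h_j)\ge\omega_{ij}/2$. Finally,
\[
u_t^T(y_i-y_j)=u_t^T(b_i-Qy_j)+u_t^TP(y_i-y_j)\ge a^T(e_i-h_j)-\nu-p_t\|P(y_i-y_j)\| . \qedhere
\]
\end{proof}

The next lemma is the core of the argument. A clean step either selects a nearly pure column or produces a direction close to the range of $P$.

\begin{lemma}\label{lemdich}
Let $t$ be a clean step and $i=i(t)$.
\begin{enumerate}
\item[(a)] If $\rho_t\le\delta$, then $\omega_{ij_t}\le\delta/20$.
\item[(b)] If $\rho_t>\delta$, then $\|Q(y_{j_t}-y_{j'_t})\|\le0.4\,\rho_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\|y_i-y_{j_t}\|$ and $\rho=\max(\rho_t,\delta)$, so that $\nu\le0.005\rho$. We first show that $\ell\le\rho$. This is clear if $\ell\le\delta$. Otherwise $\nu\le0.005\ell$, and~\eqref{key} with $j=j_t$ gives
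\[
u_t^T(y_{j_t}-y_i)\le0.02\,\ell+\nu\le\ell/40 .
\]
Then column $i$ is a rival, and therefore $\ell\le\rho_t$.

By~\eqref{pivot}, $u_t^T(y_i-y_{j_t})\le0$. Hence~\eqref{key} gives $\omega_{ij_t}\le2(0.02\,\ell+\nu)\le0.05\rho$, which proves~(a).

In case (b) we have $\rho=\rho_t$ and $\|y_i-y_{j'_t}\|\le\ell+\rho\le2\rho$. By~\eqref{pivot} and the definition of a rival, $u_t^T(y_i-y_{j'_t})\le u_t^T(y_{j_t}-y_{j'_t})\le0.025\rho$. Then~\eqref{key} gives
\[
\omega_{ij'_t}\le2(0.025+0.04+0.005)\rho=0.14\rho .
\]
Applying~\eqref{qdist} twice, $\|Q(y_{j_t}-y_{j'_t})\|\le2\omega_{ij_t}+2\omega_{ij'_t}+2\nu\le0.39\rho$.
\end{proof}

\subsubsection{Number of Clean Steps}

\begin{lemma}\label{lemcount}
At least $r-C_1k$ steps are clean, where $C_1=2\cdot10^6$. Moreover,
\begin{equation}\label{close}
\sum_{t\ \mathrm{clean}}\|y_{j_t}-z_{i(t)}\|^2\le545k .
\end{equation}
\end{lemma}

\begin{proof}
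Let $t$ be clean, and write $i=i(t)$, $y=y_{j_t}$ and $\xi=\|y-b_i\|$. Since $Pb_i=0$, we have $\|Py\|\le\xi$, so $\|P(y_i-y)\|\le g_i+\xi$. By~\eqref{pivot} and~\eqref{key}, $\omega_{ij_t}\le2p_t(g_i+\xi)+2\nu$. Using~\eqref{qdist},
\[
\xi^2=\|y\|^2-\|b_i\|^2+2b_i^TQ(y_i-y)\le g_i^2+8p_t(g_i+\xi)+10\nu .
\]
Now $8p_tg_i\le g_i^2+16p_t^2$ and $8p_t\xi\le\xi^2/2+32p_t^2$, so $\xi^2\le4g_i^2+96p_t^2+20\nu$. The same computation holds with $g_i^2$ replaced by the smaller quantity $1-\|b_i\|^2$, by~\eqref{qdist}. Therefore
\[
\|y-z_i\|^2\le2\|z_i-b_i\|^2+2\xi^2\le8g_i^2+192p_t^2+40\nu .
\]
The indices $i(t)$ are distinct, so~\eqref{close} follows from~\eqref{nu} and~\eqref{sums}.

Let $\mathcal{I}_0$ be the set of indices $i(t)$, and let $t_0$ be the number of steps with $\pi_t\ge0.97$. These are the first $t_0$ steps. By~\eqref{sums},
\begin{equation}\label{t0}
t_0-|\mathcal{I}_0|\le\frac{k}{0.02^2}+\frac{44k}{0.03^2}\le51400\,k .
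\end{equation}
If $t_0=r$ we are done. Otherwise, let $\Pi$ be the projector onto the orthogonal complement of $u_1,\dots,u_{t_0}$. Then $\|\Pi y_j\|\le0.97$ for all $j$, and $\|\Pi Z\|_F^2\ge r-t_0$.

For $i=i(t)\in\mathcal{I}_0$ we have $\Pi y_{j_t}=0$, so $\|\Pi z_i\|\le\|y_{j_t}-z_i\|$. For $i\notin\mathcal{I}_0$, \eqref{qdist} gives $\|z_i-y_i\|\le\|z_i-b_i\|+\|Py_i\|\le\sqrt2\,g_i$, so by convexity of the square
\[
\|\Pi z_i\|^2\le(0.97+\sqrt2\,g_i)^2\le0.97+\frac{2g_i^2}{0.03} .
\]
Summing over $i$ gives $r-t_0\le0.97(r-|\mathcal{I}_0|)+545k+2934k$. Adding~\eqref{t0}, we obtain $0.03(r-|\mathcal{I}_0|)\le55000\,k$.
\end{proof}

\subsection{Error Bound for Algorithm~\ref{alg}}\label{secmain}

It remains to show that some run has few contested steps. Let the columns of $E$ form an orthonormal basis of $\mathcal{V}^\perp$, and define
\[
\Phi(\Gamma)=\log\det\Sigma-2\log\det(E^T\Sigma E),\qquad\Sigma=I+\Gamma .
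\]
This potential rewards shortening the directions of $\mathcal{V}$ and penalizes shortening the other directions.

\begin{lemma}\label{lempot}
Some run of Algorithm~\ref{spa} within Algorithm~\ref{alg} has at most $12C_1k$ contested steps.
\end{lemma}

\begin{proof}
Suppose not. Then all $T$ rounds are carried out. We show that each of them increases $\Phi$ by at least $1/5$.

The range of $Q$ is $(\Sigma^{-1/2}\mathcal{V})^\perp=\col(\Sigma^{1/2}E)$, so $G=E(E^T\Sigma E)^{-1}E^T$. By concavity of $\log\det$, an update $\Gamma\leftarrow\Gamma+U$ satisfies
\begin{equation}\label{gain}
\Phi(\Gamma+U)-\Phi(\Gamma)\;\ge\;\log\det(I+\Sigma^{-1/2}U\Sigma^{-1/2})-2\tr(GU).
\end{equation}

\emph{Line 6.} Here $U=-\Gamma/2$. The eigenvalues of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ lie in $[0,1]$, and their sum $\theta$ exceeds $4k$. Since $P$ has rank at most $k$,
\[
\tr(G\Gamma)=\tr(Q\Sigma^{-1/2}\Gamma\Sigma^{-1/2})\ge\theta-k .
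\]
Also $\log(1-\lambda/2)\ge-\lambda\log2$ for $\lambda\in[0,1]$. By~\eqref{gain}, the increase is at least $(1-\log2)\theta-k\ge k/5$.

\emph{Line 9.} The vectors $f_t=(y_{j_t}-y_{j'_t})/\rho_t$, $t\in\mathcal{C}$, have unit norm, and
\[
\Sigma^{-1/2}U\Sigma^{-1/2}=\frac1{|\mathcal{C}|}\sum_{t\in\mathcal{C}}f_tf_t^T .
\]
This matrix is positive semidefinite with trace one, so the determinant in~\eqref{gain} is at least~$2$. By Lemmas~\ref{lemgam} and~\ref{lemcount}, at most $C_1k\le|\mathcal{C}|/12$ steps are not clean. Lemma~\ref{lemdich}(b) applies to the other steps in $\mathcal{C}$, so
\[
\tr(GU)=\frac1{|\mathcal{C}|}\sum_{t\in\mathcal{C}}\|Qf_t\|^2\le0.16+\frac1{12}.
\]
The increase is at least $\log2-0.32-\frac16>\frac15$.

Since $\Phi(0)=0$, the final matrix $\Gamma$ satisfies $\Phi(\Gamma)\ge T/5\ge3.2\,k\log\zeta$, where $\zeta=10k/\delta\ge10$.

On the other hand, line~9 increases $\|\Gamma\|$ by at most $4/\delta^2$, because $K(X)\le1$ and $\rho_t>\delta$. As $T\le17k\log\zeta\le7k\zeta$, we get $\|\Sigma\|\le1+4T/\delta^2\le\zeta^3$. Fischer's inequality for the splitting $\mathbb{R}^m=\mathcal{V}\oplus\mathcal{V}^\perp$ gives $\det\Sigma\le\|\Sigma\|^k\det(E^T\Sigma E)$, and $\det(E^T\Sigma E)\ge1$. Hence $\Phi(\Gamma)\le3k\log\zeta$, a contradiction.
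\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $M'=WH+L+N$ satisfy Assumption~\ref{a1}, let $\sigma$ and $\delta$ satisfy Assumption~\ref{a2}, and let $J$ and $Y$ be returned by Algorithm~\ref{alg}. There are a set $\mathcal{I}\subseteq\{1,\dots,r\}$ and distinct indices $j(i)\in J$, $i\in\mathcal{I}$, such that
\[
|\mathcal{I}|\ge r-Ck\qquad\text{and}\qquad H_{i,j(i)}\ge1-\frac{\delta}{20}\quad\text{for all } i\in\mathcal{I},
\]
where $C$ is an absolute constant. Moreover, the abundances of these endmembers are estimated uniformly over all columns:
\begin{equation}\label{abund}
\sum_{i\in\mathcal{I}}\ \max_{1\le j\le n}\big|y_{j(i)}^Ty_j-H_{ij}\big|^2\le Ck .
\end{equation}
\end{theorem}

\begin{proof}
The returned run satisfies~\eqref{reg} by Lemma~\ref{lemgam}. By Lemmas~\ref{lemcount} and~\ref{lempot}, at least $r-13C_1k$ of its steps are clean and not contested. Let $\mathcal{I}$ consist of the indices $i(t)$ of these steps, put $j(i(t))=j_t$, and take $C=13C_1$. The bound on $H_{i,j(i)}$ is Lemma~\ref{lemdich}(a).

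For~\eqref{abund}, note that $H_{ij}=z_i^TZh_j$ and $y_j=Zh_j+(B-Z)h_j+(Qy_j-Bh_j)+Py_j$. Hence
\[
\big|y_{j(i)}^Ty_j-H_{ij}\big|\le\|y_{j(i)}-z_i\|+\|(B-Z)^Tz_i\|+\nu+\|Pz_i\| .
\]
The right-hand side does not depend on $j$. By~\eqref{close}, \eqref{sums} and~\eqref{nu}, the squares of its four terms sum over $i\in\mathcal{I}$ to at most $545k$, $44k$, $k$ and $k$.
\end{proof}

If $N=0$, any $\delta\in(0,1]$ is allowed. The columns $j(i)$ are then \emph{exactly} pure as soon as $\delta$ is at most the smallest positive impurity $\omega_{ij}$. If $0<\epsilon\le\frac{k}{800r}\sigma$, the choice $\delta=800\epsilon/\sigma$ gives
\begin{equation}\label{noisy}
H_{i,j(i)}\ge1-\frac{40\epsilon}{\sigma}\qquad\text{and}\qquad\|Wh_{j(i)}-w_i\|\le80\,\epsilon\,\frac{K(W)}{\sigma}\qquad\text{for } i\in\mathcal{I}.
\end{equation}

\begin{remark}[Computational cost]
Problem~\eqref{sdp} is a determinant maximization problem~\cite{VBW}. It has the strictly feasible point $I/(2\max(K(M'),\sigma)^2)$, and can be solved to accuracy $1/m$ in time polynomial in $m$, $n$ and $\log(2+K(M')/\sigma)$. Each round then costs $\mathcal{O}(m^2(m+n))$ operations. Cholesky factors can replace the matrix square roots, since Algorithm~\ref{spa} is invariant under orthogonal transformations. The norm of $L$, $1/\sigma$ and $1/\delta$ thus enter the cost only through their logarithms.
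\end{remark}

\begin{remark}[Ill-conditioned or rank-deficient $W$]
Suppose only that $\sigma_{r-k}(W)\ge\sigma$, with $2k<r$. Append zero rows if $m<r$, and raise to $\sigma$ the singular values of $W$ that are below it. This changes $WH$ by a matrix of rank at most $k$, which can be absorbed into $L$. Theorem~\ref{main} then applies with $2k$ in place of $k$. So the guarantee can ignore both the $k$ worst directions of the noise and the $k$ smallest singular values of $W$.
\end{remark}

\subsection{Tightness and Comparison with Earlier Bounds}

The number of exceptions in Theorem~\ref{main} has the right order. This is so even if $L$ leaves the pure columns untouched and the algorithm may return far more than $r$ columns.

\begin{proposition}\label{lower}
For all $1\le k<r$ and $q\ge2$, there is a nonnegative matrix $M'$ with the following property. For every set $J$ of fewer than $q$ indices, $M'$ has a decomposition as in Assumption~\ref{a1}, up to the order of its columns, in which $N=0$, $W$ has orthonormal columns, $L$ vanishes on the pure columns, and $k$ endmembers have no pure column in $J$.
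\end{proposition}

\begin{proof}
Let $V\in\mathbb{R}^{2\times q}_+$ have distinct columns of unit norm. Let $M'$ be block diagonal, with $k$ blocks $V$ and one block $I_{r-k}$. For any column $v$ of $V$,
\[
V=v\,(v^TV)+(I-vv^T)V .
\]
The entries of $v^TV$ lie in $[0,1]$ and equal one only at $v$. The last term has rank one and vanishes at $v$. In each block $V$, choose for $v$ a column whose index is not in $J$.
\end{proof}

The impurity in~\eqref{noisy} also has the right order: for $W=\sigma I_r$, noise of norm $\epsilon$ can make the column with $h_j=(1-\epsilon/\sigma)e_i$ equal to the $i$th pure column. We do not claim that the bound on $\epsilon$ in Assumption~\ref{a2} is optimal. Table~\ref{tab} compares the guarantees.

\begin{table}[ht!]
\centering
\caption{Guarantees for recursive algorithms, with $\sigma=\sigma_r(W)$ and $\kappa=K(W)/\sigma$.}\label{tab}
\begin{tabular}{|l||c|c|c|}
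\hline
 & SPA~\cite{GV14} & Preconditioned SPA~\cite{GV15} & Algorithm~\ref{alg}\\
\hline\hline
Matrix $L$ & $0$ & $0$ & any, of rank $\le k$\\
Noise level $\epsilon$ & $\mathcal{O}(\sigma/(\sqrt r\kappa^2))$ & $\mathcal{O}(\sigma/r^{3/2})$ & $\mathcal{O}(\sigma k/r)$\\
$\|Wh_{j(i)}-w_i\|$ & $\mathcal{O}(\epsilon\kappa^2)$ & $\mathcal{O}(\epsilon\kappa)$ & $\mathcal{O}(\epsilon\kappa)$\\
Endmembers found & $r$ & $r$ & $r-\mathcal{O}(k)$\\
\hline
\end{tabular}
\end{table}

\section{Missing Pure Pixels}\label{secmiss}

Consider a scene with $r+k$ materials, of which only $r$ have a pure pixel. The contribution of the other $k$ materials is a perturbation of rank at most $k$ that vanishes on the pure columns. In this case we recover the endmembers themselves, with no assumption on conditioning or on the distribution of the mixed pixels.

\begin{corollary}\label{missing}
Let $M=WH+W_2H_2$ be a rational matrix whose columns sum to one, where the four factors are nonnegative. Suppose that $W$ consists of $r$ linearly independent columns of $M$, and that $W_2$ has $k\ge1$ columns. Let $\mathcal{L}$ be the encoding length of $M$. Given $M$, $r$ and $k$:
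\begin{enumerate}
\item[(a)] One can find, in time polynomial in $\mathcal{L}$, at most $r$ columns of $M$ that include at least $r-Ck$ of the columns of $W$.
\item[(b)] If $[W,W_2]$ has full column rank and $0<\eta\le1/2$, one can compute an NMF of inner dimension $r+k$ with $\ell_1$ error at most $\eta$ in every column, in time $n^{\mathcal{O}(k)}(k/\eta)^{\mathcal{O}(k^2)}\mathcal{L}^{\mathcal{O}(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We may assume that $k<r$, that the columns of $W_2$ sum to one, and that each $w_i$ is represented in $M$ by a column with abundance vector $e_i$. The columns of $[H;H_2]$ then sum to one, so Assumption~\ref{a1} holds with $L=W_2H_2$ and $N=0$. Since $W$ is a submatrix of $M$ of full column rank, we can take $\sigma=2^{-\mathrm{poly}(\mathcal{L})}$. Let $2\delta$ be the smallest $\ell_1$ distance between distinct columns of $M$, so that $\log(1/\delta)$ is polynomial in $\mathcal{L}$. Theorem~\ref{main} gives $\|m_{j(i)}-w_i\|_1\le2\omega_{i,j(i)}<2\delta$, hence $m_{j(i)}=w_i$ for all $i\in\mathcal{I}$.

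(b) Deleting and adding at most $Ck$ indices in the set from (a) gives $n^{\mathcal{O}(k)}$ candidates, one of which is a set $J^*$ with $M(:,J^*)=W$. The rows of $H_2$ lie in the space $\mathcal{S}$ of vectors in the row space of $M$ that vanish on $J^*$, and $\dim\mathcal{S}\le k$. By enumeration, choose $\dim\mathcal{S}$ coordinates on which a basis of $\mathcal{S}$ has the largest absolute determinant. By Cramer's rule, every entry of a vector of $\mathcal{S}$ is a known combination of these coordinates with coefficients in $[-1,1]$.

Guess these coordinates for each row of $H_2$ on a grid of mesh at most $\eta/k^2$ in $[0,1]$, and replace the negative entries of the resulting matrix by zero. One guess gives $\hat H_2\ge0$ whose columns are within $\ell_1$ distance $\eta$ of those of $H_2$. Minimizing the largest $\ell_1$ norm of a column of $M-M(:,J^*)\hat H-\hat W_2\hat H_2$ over $\hat H,\hat W_2\ge0$ is then a linear program with value at most $\eta$. Return the best factorization over all guesses.
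\end{proof}

Part (a) is stable under noise. For $M'=WH+W_2H_2+N$ with the columns of $[H;H_2]$ in $\Delta^{r+k}$, the first bound in~\eqref{noisy} gives
\[
\|m'_{j(i)}-w_i\|\le\epsilon\left(1+80\,\frac{K([W,W_2])}{\sigma}\right)\qquad\text{for } i\in\mathcal{I}.
\]
The parameter $\sigma$ involves only the materials that have a pure pixel.

\section{Comparison with Methods Based on Volume}\label{secrel}

One may wonder whether the loop in Algorithm~\ref{alg} is needed. The natural alternatives are to select the columns of largest volume, which is the objective of N-FINDR~\cite{Win99}, or to run SPA once after preconditioning with the minimum-volume centered ellipsoid in the column space of the data~\cite{GV15}. Both are exact for separable matrices of full rank. Two materials without pure pixels are enough to make both miss every pure column.

\begin{proposition}\label{fail}
For every $r\ge1$ there is a column stochastic matrix $V\in\mathbb{R}^{(r+2)\times(r+2)}_+$, with no entry equal to one, that has the following property. For any $\tilde W\in\mathbb{R}^{m\times(r+2)}$ of full column rank, both methods, asked for $r+2$ columns of $M=\tilde W[e_1,\dots,e_r,V]$, return the mixed columns $\tilde WV$.
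\end{proposition}

\begin{proof}
Let $b=1/(2r+1)$, let $a>0$ be small, and put
\[
v_i=(1-a)e_i+ae_{r+1}\ \ (i\le r),\qquad
v_{r+1}=\frac{1-b}{r}\sum_{i=1}^re_i+be_{r+2},\qquad
v_{r+2}=\frac{e_{r+1}+e_{r+2}}2 .
\]
Direct substitution shows that
\[
(a+b-2ab)\,e_{r+1}=\frac{1-b}{r}\sum_{i=1}^rv_i-(1-a)v_{r+1}+2b(1-a)v_{r+2}.
\]
Hence $V$ is invertible. For $i\le r$, we have $e_i=(v_i-ae_{r+1})/(1-a)$, so as $a\to0$
\[
\|V^{-1}e_i\|^2=(1-a)^{-2}\left(1-\frac{2a(1-b)}{br}+\mathcal{O}(a^2)\right)=1-2a+\mathcal{O}(a^2).
\]
Fix $a<b$ small enough that this is less than one.

Both methods are invariant under injective linear maps, so we may replace $M$ by $[V^{-1}e_1,\dots,V^{-1}e_r,I_{r+2}]$. The mixed columns are now orthonormal, and the pure columns have norm less than one. By Hadamard's inequality, the mixed columns form the unique subset of largest volume, and the unit ball is the minimum-volume centered ellipsoid containing the data. SPA then selects the mixed columns one after the other.
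\end{proof}

The same proof applies to a block diagonal matrix made of copies of this example. Therefore, for any fixed positive fraction of materials without pure pixels, there are arbitrarily large noiseless instances on which every column returned by these methods has impurity at least a positive constant. If the fraction is small, Algorithm~\ref{alg} recovers most endmembers of these instances exactly.

\section{Conclusion and Further Work}

We have shown that a perturbation of rank $k$, whatever its size, hides only $\mathcal{O}(k)$ of the pure columns of a separable matrix. The others are found in polynomial time by running SPA in a norm learned from the data. The pure-pixel assumption can therefore fail for a constant fraction of the materials while most endmembers remain efficiently recoverable. We leave the following questions open.
\begin{itemize}
\item What is the smallest constant $C$ achievable in polynomial time? Proposition~\ref{lower} only shows that $C\ge1$.
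\item Can the condition $\epsilon\le\mathcal{O}(\sigma k/r)$ be weakened to $\epsilon\le\mathcal{O}(\sigma)$, still with $\mathcal{O}(k)$ exceptions?
\item How does Algorithm~\ref{alg} behave on real images and text corpora, where $r$ is far too small for our constants to be informative?
\end{itemize}

\end{document}
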